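\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Error Analysis of Coordinate Descent with Compression\\ for Full Configuration Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(\tau^2)$ eigenvalue error estimate of Li and Wu for Coordinate Descent Full Configuration Interaction (CDFCI) with compression threshold $\tau$. As in their work, the smallest eigenvalue is negative and simple, and the iteration starts near the ground state. The proof uses one residual identity and one angle, and needs neither strong convexity nor eigenvector perturbation theory. With no decay assumption, it gives an $O(\tau^2)$ bound proportional to the number of selected coordinates. If the discarded part of the ground state decays exponentially, which is the property their proof uses, it gives their inequality with a smaller constant, and also a bound independent of that number. An example shows that an exponential envelope on the whole ground state, the hypothesis they print, does not suffice for their explicit constant. For that hypothesis we prove a replacement with a logarithmic factor. We also derive linear convergence once no new coordinates are selected.
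\end{abstract}

\section{Introduction}

In Full Configuration Interaction (FCI), the ground-state energy of a molecule is the smallest eigenvalue in
\begin{equation}
Hc=\lambda c,
\end{equation}
where $H$ is a sparse symmetric matrix of combinatorially large dimension. Standard approaches include Davidson's method, selected configuration interaction and projector Monte Carlo~\cite{Davidson,HCI,Booth}. The CDFCI method of Wang, Li and Lu~\cite{WLL} minimizes $\|H+xx^\top\|_{\mathrm F}^2$ by greedy coordinate descent. It saves memory by dropping contributions below a threshold $\tau$ that would create new entries of $Hx$.

The uncompressed iteration was analyzed by Li, Lu and Wang~\cite{LLW}, and the compressed one by Li and Wu~\cite{LW}. Started near the ground state, the compressed iteration selects some number $k$ of coordinates and finds the smallest eigenvalue $\theta$ of the corresponding principal submatrix. The main error estimate of Li and Wu~\cite[Theorem~3.13]{LW} reads
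\begin{equation}\label{eq:LW}
|\lambda-\theta|<4m\sqrt{k}\,Q\,\rho,
\qquad
\rho:=\frac{n_z^2\tau^2}{|\lambda|\operatorname{gap}(H)}.
\end{equation}
Here $n_z$ is the largest number of nonzeros in a row, $Q$ depends only on the parameters of exponential decay of $c$, and $m=(1+|\theta|\|c\|_1^2/(4k\lambda^2))^{1/2}\ge1$, with $\|c\|_2^2=|\lambda|$. Their proof locates the limit by strong convexity and establishes an $O(\tau)$ eigenvalue bound. It then estimates the unselected part $c_\out$ of $c$ by a pseudoinverse and an argument by contradiction, and finally returns to the eigenvalue.

Quadratic residual bounds go back to Temple~\cite{Temple}. Temple's inequality applied to the limit gives a factor $k$ where \eqref{eq:LW} has $\sqrt k\,Q$, so it does not imply \eqref{eq:LW}. The closest result to our argument is the refinement by Zhu, Argentati and Knyazev~\cite[Lemma~5.1]{ZAK}, in which only a projection of the residual appears. We rederive what we need of it from a residual identity, also used in~\cite{LW}, and Eckart's overlap inequality~\cite{Eckart}. The observation that shortens the proof is that $\|c_\out\|_2/\|c\|_2$ is at most the sine of the angle between $c$ and the limit. The energy error therefore controls $c_\out$, while $c_\out$ controls the energy error, and the estimate closes in one step.

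Truncation has also been studied for the power method~\cite{YZ,HMWW}, with a cap on the number of nonzeros in place of a threshold. Our convergence rate follows the standard analysis of greedy coordinate descent through a Polyak--{\L}ojasiewicz inequality~\cite{Nutini,KNS}.

This paper contributes the following. All results assume, as in~\cite{LW}, that $\lambda$ is negative and simple and that the initial vector lies in the neighborhood $D^+\cup D^-$ of $\pm c$ defined in Section~\ref{sec:main}.
\begin{enumerate}
\item For every $\tau>0$ we prove $|\lambda-\theta|\le1.04\,k\rho$. If $\|c_\out\|_1\le Q\|c_\out\|_2$, then
\[
|\lambda-\theta|\le1.04\min\{k,Q^2\}\,\rho\le 1.04\sqrt k\,Q\,\rho,
\]
which implies \eqref{eq:LW}. The proof in~\cite{LW} uses the stronger condition $\|c_\out\|_1\le Q\|c_\out\|_\infty$.
\item In~\cite{LW} that condition is obtained by asserting that $c_\out$ inherits the decay of $c$. This is true for stepwise decay, but not for the envelope decay assumed there (see Section~\ref{sec:decay}). We show that \eqref{eq:LW} can fail under envelope decay alone, so a correction of the hypothesis or of the constant is necessary. Under envelope decay we prove a bound independent of $k$, with a factor logarithmic in $1/\tau$.
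\item We give a direct proof that the objective converges linearly once no new coordinates are selected, both at the rate of~\cite{LW} and at an explicit rate depending on $k$.
\end{enumerate}

Section~2 describes the algorithm, Section~3 states the results, and Section~4 proves them. Section~5 presents the counterexample, and Section~6 concludes. The whole proof of the main error estimate consists of Sections~\ref{pf:step}, \ref{pf:limit} and~\ref{pf:error}.

\section{Preliminaries on Coordinate Descent and Compression}

\subsection{Sparsity and Decay Structure}\label{sec:decay}

Let $H\in\mathbb R^{n\times n}$ be symmetric, with at most $n_z$ nonzeros in each row. Let its smallest eigenvalue $\lambda$ be negative and simple, with eigenvector $c$ scaled so that $\|c\|_2^2=|\lambda|$. Write $g=\operatorname{gap}(H)>0$ for the distance from $\lambda$ to the next eigenvalue, and put
\[
\gamma=\min\{2|\lambda|,g\}.
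\]

For a vector $x$, let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of its entries. Fix an integer $N\ge1$ and a real $P>0$. We say that $x$ has \emph{envelope decay} if
\begin{equation}\label{eq:envelope}
x_j^*\le x_N^*e^{-P(j-N)}\qquad(j\ge N).
\end{equation}
This is the condition imposed on $c$ in~\cite[Assumption~3.9]{LW}. Summing a geometric series gives
\begin{equation}\label{eq:Q}
\|x\|_1\le Q\|x\|_\infty\le Q\|x\|_2,\qquad Q=N+\frac1{e^P-1},
\end{equation}
with the same $Q$ as in~\cite{LW}. We say that $x$ has \emph{stepwise decay} if $x_{j+1}^*\le e^{-P}x_j^*$ for $j\ge N$. Stepwise decay implies \eqref{eq:envelope}. It also passes to every subvector, because the $j$th largest entry of a subvector has rank at least $j$ in $x$.

\subsection{The Compressed Iteration}

The objective is $f(x)=\|H+xx^\top\|_{\mathrm F}^2$, with gradient $\nabla f(x)=4(Hx+\|x\|_2^2x)$. Completing the square gives, for every real $t$,
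\begin{equation}\label{eq:square}
f(x)=\|H\|_{\mathrm F}^2-t^2+2x^\top(H-tI)x+(\|x\|_2^2+t)^2.
\end{equation}
Taking $t=\lambda$ shows that the minimizers are $\pm c$ and that $f(c)=\|H\|_{\mathrm F}^2-\lambda^2$.

The algorithm keeps an iterate $c^{(l)}$ and an approximation $b^{(l)}$ of $Hc^{(l)}$. The vector $b^{(l)}$ vanishes outside a growing set of \emph{stored} indices. Initially this set contains $\supp c^{(0)}$ and every $j$ with $|H_{ji}c_i^{(0)}|>\tau$ for some $i$, and $b^{(0)}$ agrees with $Hc^{(0)}$ on it. In particular, $b^{(0)}=Hc^{(0)}$ is allowed. One step is as follows.
\begin{enumerate}
\item[(i)] Select the first index $i$ maximizing $\bigl|b_i^{(l)}+\|c^{(l)}\|_2^2c_i^{(l)}\bigr|$.
\item[(ii)] Replace $c_i^{(l)}$ by a value $\alpha$ minimizing $f$ along coordinate $i$. In a tie, take a minimizer nearest to $c_i^{(l)}$.
\item[(iii)] For each stored $j$, add $(\alpha-c_i^{(l)})H_{ji}$ to $b_j$. Store an unstored $j$ if $|\alpha H_{ji}|>\tau$, and set $b_j$ to $\alpha H_{ji}$ or to $(\alpha-c_i^{(l)})H_{ji}$; either convention is allowed.
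\item[(iv)] Store $i$ and recompute $b_i=(Hc^{(l+1)})_i$.
\end{enumerate}
This is the iteration of~\cite{LW}, with its initialization and tie rules made explicit. The implementation in~\cite{WLL} searches only among the neighbors of the previous index and thresholds the increment. Like~\cite{LW}, we do not treat that variant.

\section{Main Theoretical Results}\label{sec:main}

We first identify the limit of the iteration and the rate of convergence, and then bound the energy error at the limit. The error bound does not depend on the rate.

\subsection{Linear Convergence}

As in~\cite{LLW,LW}, let $B^\pm$ be the closed Euclidean balls about $\pm c$ of radius $d=\gamma/(30\sqrt{|\lambda|})$, and set
\[
\eta=\min_{\partial B^\pm}f,\qquad D^\pm=\{x\in B^\pm:f(x)\le\eta\}.
\]

\begin{assumption}\label{ass}
The smallest eigenvalue $\lambda$ is negative and simple, $\tau>0$, and $c^{(0)}\in D^+\cup D^-$.
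\end{assumption}

The values $f(c^{(l)})$ are nonincreasing. Evaluating \eqref{eq:square} with $t=\lambda$ at the boundary point $c-dc/\|c\|_2$ therefore gives
\begin{equation}\label{eq:level}
f(c^{(l)})-f(c)\le\eta-f(c)\le\bigl(2d\sqrt{|\lambda|}-d^2\bigr)^2\le\frac{\gamma^2}{225}.
\end{equation}

Let $V=\bigcup_{l}\supp c^{(l)}$ and $k=|V|$. Let $\nu_j$ be the number of $i\in V$ with $H_{ji}\ne0$. Counting by rows and by columns,
\begin{equation}\label{eq:count}
\nu_j\le n_z,\qquad\sum_j\nu_j\le kn_z.
\end{equation}
Choose $l_0$ so that every index that is ever selected is selected in one of the first $l_0$ steps. Let $L>0$ bound all second derivatives $\partial_j^2f$ from above on the compact set $\{f\le f(c^{(0)})\}$, and put
\[
G_l=4\bigl\|b^{(l)}+\|c^{(l)}\|_2^2c^{(l)}\bigr\|_\infty .
\]
The first lemma collects what we need to know about a single step.

\begin{lemma}\label{lem:step}
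For $l\ge l_0$,
\begin{equation}\label{eq:grad}
|\partial_jf(c^{(l)})|\le G_l\quad(j\in V),\qquad
|(Hc^{(l)})_j|\le\nu_j\tau+G_l/4\quad(j\notin V),
\end{equation}
and
\begin{equation}\label{eq:descent}
f(c^{(l+1)})\le f(c^{(l)})-\frac{G_l^2}{2L}.
\end{equation}
\end{lemma}

Inequality \eqref{eq:descent} is the usual descent estimate, which~\cite{LW} takes from~\cite{LLW}. Here, as there, $L$ enters only through it.

Let $\theta$ be the smallest eigenvalue of the principal submatrix $H_{VV}$, and let $\Delta=\theta-\lambda\ge0$. Let $u$ be a corresponding eigenvector, extended by zero and scaled so that $\|u\|_2^2=|\theta|$. In~\cite{LW}, $\theta$ and $u$ are called $\lambda^{\text{k-opt}}$ and $c^{\text{k-opt}}$.

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{ass}, $\theta$ is negative and simple, $\Delta\le\gamma/100$, and every accumulation point of the iterates is $u$ or $-u$. The residual $r=(H-\theta I)u$ vanishes on $V$ and satisfies
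\begin{equation}\label{eq:res}
\|r\|_\infty\le n_z\tau,\qquad\|r\|_2\le\sqrt k\,n_z\tau.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass}, the iterates converge to $u$ or to $-u$, and for $l\ge l_0$,
\begin{equation}\label{eq:linear}
f(c^{(l+1)})-f(u)\le\Bigl(1-\frac\mu L\Bigr)\bigl(f(c^{(l)})-f(u)\bigr)
\end{equation}
with $\mu=3\gamma/k$. The same holds with $\mu=\mu_1$ whenever $f$ is strongly $\|\cdot\|_1$-convex on $B^\pm$ with constant $\mu_1>0$.
\end{theorem}

The second rate is that of~\cite[Theorem~3.7]{LW}. No range of $l$ is stated there, but the proof uses that the selected index maximizes the true gradient over all of $V$. The condition $l\ge l_0$ is what guarantees this.

\subsection{Error at the Convergence Point}

Write $x_\out$ for the subvector of $x$ indexed by the complement of $V$, and recall that $\rho=n_z^2\tau^2/(|\lambda|g)$. Our main result is the following.

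\begin{theorem}\label{thm:error}
Under Assumption~\ref{ass},
\[
\Delta\le1.04\,k\rho.
\]
If in addition $\|c_\out\|_1\le Q\|c_\out\|_2$ for some $Q>0$, then
\begin{equation}\label{eq:main}
\Delta\le1.04\min\{k,Q^2\}\,\rho\le\frac{1.04\,n_z^2\sqrt k\,Q\,\tau^2}{|\lambda|\operatorname{gap}(H)}.
\end{equation}
In particular, \eqref{eq:LW} holds with the $Q$ of \eqref{eq:Q} if $c_\out$ has envelope decay, and hence if $c$ has stepwise decay.
\end{theorem}

When only the whole vector $c$ is known to have envelope decay, the same argument gives the following.

\begin{proposition}\label{prop:log}
Suppose that Assumption~\ref{ass} holds and that $c$ has envelope decay. Then
\[
\Delta\le1.04\min\{k,s+2\}\,\rho,\qquad
s=N+\left\lceil\frac1P\log\max\Bigl\{1,\frac{g\sqrt{|\lambda|}}{Pn_z\tau}\Bigr\}\right\rceil.
\]
In particular, \eqref{eq:LW} holds whenever $\min\{k,s+2\}\le3.8\sqrt k\,Q$.
\end{proposition}

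Section~\ref{sec:example} shows that the last condition cannot simply be dropped.

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

\begin{proof}
While $j$ is unstored, every term of $(Hc^{(l)})_j=\sum_iH_{ji}c_i^{(l)}$ has magnitude at most $\tau$. This holds initially, and each term is tested whenever it changes. At most $\nu_j$ terms are nonzero. When rule (iii) stores $j$, the error $(Hc^{(l)}-b^{(l)})_j$ retains this sum, possibly less one term. The error then stays constant unless rule (iv) resets it to zero. Thus
\[
|(Hc^{(l)}-b^{(l)})_j|\le\nu_j\tau\qquad\text{for all $j$ and $l$}.
\]
For $l\ge l_0$ the error is zero on $V$ and at the selected index $i$. This gives \eqref{eq:grad} and $|\partial_if(c^{(l)})|=G_l$.

For \eqref{eq:descent} we may assume $G_l>0$. Let $h(t)=f(c^{(l)}\pm te_i)$, with the sign chosen so that $h'(0)=-G_l$. Up to the first positive zero of $h'$, the function $h$ decreases, so $h''\le L$ and $h'(t)\le-G_l+Lt$ there. That zero is therefore at least $G_l/L$, and $h(G_l/L)\le h(0)-G_l^2/(2L)$. The exact line search does at least as well.
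\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{pf:limit}

\begin{proof}
The iterates are bounded, and $G_l\to0$ by \eqref{eq:descent}. Let $y$ be an accumulation point and put $t=-\|y\|_2^2$. Then $y$ is supported in $V$. By \eqref{eq:grad}, the vector $(H-tI)y$ vanishes on $V$, and its other entries are bounded in magnitude by $\nu_j\tau$. Now \eqref{eq:square} and \eqref{eq:level} give
\[
\lambda^2-t^2=f(y)-f(c)\le\gamma^2/225<\lambda^2.
\]
Hence $y\ne0$, so $t$ is a negative eigenvalue of $H_{VV}$, and
\[
t-\lambda=\frac{\lambda^2-t^2}{|\lambda|+|t|}\le\frac{\gamma^2}{225|\lambda|}\le\frac{\gamma}{100}<g.
\]
By Cauchy interlacing, $H_{VV}$ has at most one eigenvalue below $\lambda+g$, counted with multiplicity. So $t=\theta$ is simple, $y=\pm u$, and $|r_j|\le\nu_j\tau$. The bounds \eqref{eq:res} follow from \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

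\begin{proof}
Fix $l\ge l_0$ and put $F=f(c^{(l)})-f(u)$. By \eqref{eq:descent}, inequality \eqref{eq:linear} follows from $G_l^2\ge2\mu F$.

Let $x$ be the restriction of $c^{(l)}$ to $V$, and set $M=H_{VV}-\theta I$ and $\sigma=\|x\|_2^2+\theta$. Then $F=2x^\top Mx+\sigma^2$ by \eqref{eq:square}. So \eqref{eq:level} gives $|\sigma|\le\gamma/15$, and $\|x\|_2^2=|\lambda|-\Delta+\sigma\ge0.4\gamma$. By interlacing, the nonzero eigenvalues of $M$ are at least $g-\Delta\ge0.99\gamma$. The gradient on $V$ is $4(Mx+\sigma x)$, so
\[
\frac{kG_l^2}{16}\ge\|Mx+\sigma x\|_2^2
\ge(0.99\gamma+2\sigma)\,x^\top Mx+\sigma^2\|x\|_2^2\ge0.4\gamma F.
\]
This proves \eqref{eq:linear} with $\mu=3\gamma/k$.

For the rate $\mu_1$ we use that $\pm c$ are the only local minimizers of $f$~\cite[Theorem~1 of the arXiv version]{LLW}. It follows that $\{f\le\eta\}\subset B^+\cup B^-$. Otherwise the minimum of $f$ over the closure of the complement would be attained in the open complement, giving a third local minimizer. After a choice of sign, $u$ thus lies in the same ball as $c^{(l)}$. The vector $w=u-c^{(l)}$ is supported in $V$, so strong convexity gives, as in~\cite{Nutini,LW},
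\[
F\le-\nabla f(c^{(l)})^\top w-\frac{\mu_1}2\|w\|_1^2
\le G_l\|w\|_1-\frac{\mu_1}2\|w\|_1^2\le\frac{G_l^2}{2\mu_1}.
\]

Finally, the distance from $c^{(l)}$ to $\{u,-u\}$ tends to zero by Lemma~\ref{lem:limit}. A step changes a single coordinate $i$, so for large $l$ it can pass between the two signs only if $u$ is a multiple of $e_i$. In that case $H_{ji}=0$ for $j\in V\setminus\{i\}$. Then $f$ is even in coordinate $i$ on vectors supported in $V$, and the tie rule in (ii) prevents the change of sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}\label{pf:error}

\begin{proof}
Let $v=c/\|c\|_2$, choose the sign of $u$ so that $a:=v^\top u\ge0$, and let $\varphi$ be the angle between $u$ and $v$. Since $Hv=\lambda v$ and $r$ vanishes on $V$,
\begin{equation}\label{eq:identity}
a\Delta=-v^\top r=-v_\out^\top r_\out.
\end{equation}
The Rayleigh quotient of $u$ is $\theta$, so $\theta\ge\lambda\cos^2\varphi+(\lambda+g)\sin^2\varphi$. Moreover, $\|v_\out\|_2$ is the distance from $v$ to the space of vectors supported in $V$, and this space contains the line through $u$. Therefore
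\begin{equation}\label{eq:angle}
\|v_\out\|_2^2\le\sin^2\varphi\le\Delta/g.
\end{equation}
Since $\Delta\le\gamma/100$, this also gives
\begin{equation}\label{eq:overlap}
a^2=|\theta|\cos^2\varphi\ge(|\lambda|-\Delta)(1-\Delta/g)\ge0.97|\lambda|.
\end{equation}

By \eqref{eq:res}, we have $|v_\out^\top r_\out|\le\kappa n_z\tau\|v_\out\|_2$ with $\kappa=\sqrt k$. If $\|v_\out\|_1\le Q\|v_\out\|_2$, the same holds with $\kappa=Q$. In either case \eqref{eq:identity} and \eqref{eq:angle} yield $a\Delta\le\kappa n_z\tau\sqrt{\Delta/g}$, that is,
\[
\Delta\le\frac{\kappa^2n_z^2\tau^2}{a^2g}\le1.04\,\kappa^2\rho.
\]
Since $\min\{k,Q^2\}\le\sqrt k\,Q$, this proves \eqref{eq:main}. The last assertion follows from Section~\ref{sec:decay} and $m\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

\begin{proof}
Keep the notation of Section~\ref{pf:error}. By \eqref{eq:envelope}, the choice of $s$, and $a\le\sqrt{|\lambda|}$,
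\[
\sum_{j>s}v_j^*\le\frac{e^{-P(s-N)}}{P}\le\frac{n_z\tau}{ag}.
\]
Separating the $s$ largest entries of $v$ from the rest gives $\|v_\out\|_1\le\sqrt s\,\|v_\out\|_2+n_z\tau/(ag)$. Put $\rho'=n_z^2\tau^2/(a^2g)$. Then \eqref{eq:res}, \eqref{eq:identity} and \eqref{eq:angle} imply
\[
\Delta\le\sqrt{s\rho'\Delta}+\rho'\le\tfrac12\Delta+\tfrac12(s+2)\rho'.
\]
By \eqref{eq:overlap}, $\rho'\le1.04\rho$, so $\Delta\le1.04(s+2)\rho$. The bound with $k$ is Theorem~\ref{thm:error}, and the last assertion follows from $1.04\cdot3.8<4m$.
\end{proof}

\section{A Counterexample under Envelope Decay}\label{sec:example}

An exponential envelope allows many tiny entries of nearly equal size. If these are exactly the discarded entries, the error can be of order $k\rho$.

\begin{proposition}\label{prop:example}
For every $k\ge4$ there is a family of matrices and thresholds, indexed by small $\varepsilon>0$, with the following properties. Assumption~\ref{ass} holds with $c^{(0)}=e_1$ and $b^{(0)}=He_1$, the vector $c$ has envelope decay with $N=P=1$, $n_z=3$, and $|V|=k$. As $\varepsilon\to0$,
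\[
\tau\to0,\qquad m\to\sqrt{1+\frac1{4k}},\qquad\frac\Delta\rho\to\frac{k-1}{36}.
\]
Hence, under envelope decay of $c$ alone, \eqref{eq:LW} does not hold in general for any $Q$ depending only on $N$ and $P$.
\end{proposition}

\begin{proof}
Use the indices $1,\dots,k,2',\dots,k'$, in this order. Let $\tau=2\varepsilon^k$, and let the nonzero entries of $H$, up to symmetry, be
\[
H_{11}=-1,\qquad H_{j,j+1}=-\varepsilon\quad(1\le j<k),\qquad
H_{jj'}=-\varepsilon^{k+1-j}\quad(2\le j\le k).
\]
The initially stored indices are $1$ and $2$. All asymptotics below are for $\varepsilon\to0$ with $k$ fixed.

\emph{The hypotheses.} Since $H\to-e_1e_1^\top$, we have $\lambda\to-1$, $g\to1$ and, with a choice of sign, $c\to e_1$. This gives envelope decay with $N=P=1$ and the limit of $m$. Also $f(e_1)-f(c)=\lambda^2-1\to0$. By \eqref{eq:square} with $t=\lambda$, the set $\{f\le f(e_1)\}$ lies within $o(1)$ of $\pm e_1$. It contains all iterates and misses $\partial B^+$, so $e_1\in D^+$.

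\emph{The eigenvectors.} The graph of $H$ is a tree, which we root at $1$. For a vertex $w$ with parent $z$, the eigenvalue equation reads
\[
|\lambda|c_w=|H_{wz}|c_z+\sum_{y\text{ child of }w}|H_{wy}|c_y.
\]
Induction from the leaves gives $c_w=(1+o(1))|H_{wz}|c_z$. Thus $c_j\sim\varepsilon^{j-1}$ and $c_{j'}\sim\varepsilon^k$. In the same way, for $p\le k$ the scaled ground state of the leading $p\times p$ block has entries asymptotic to $\varepsilon^{j-1}$.

\emph{The selected set.} Let $\beta=2^{1/k}$. We show by induction on $l$ that no primed index is stored and that $|c_j^{(l)}|<\beta^j\varepsilon^{j-1}$ for $1\le j\le k$. The bound for $j=1$ holds because all iterates are within $o(1)$ of $\pm e_1$. An unstored primed index has score zero in rule (i) and comes after the unprimed indices, so it is not selected. If $j\ge2$ is selected, its new value satisfies
\[
\alpha\|c^{(l+1)}\|_2^2=\varepsilon\bigl(c_{j-1}^{(l)}+c_{j+1}^{(l)}\bigr),
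\]
where the last term is absent for $j=k$. Hence $|\alpha|\le(1+o(1))\beta^{j-1}\varepsilon^{j-1}<\beta^j\varepsilon^{j-1}$, uniformly in $l$. Then $|\alpha H_{j'j}|<2\varepsilon^k=\tau$, which completes the induction.

A coordinate $j\ge2$ can become nonzero only after one of its neighbors has, so $V=\{1,\dots,p\}$ for some $p\le k$. If $p<k$, then $|r_{p+1}|\sim\varepsilon^p$, contradicting the bound $\|r\|_\infty\le6\varepsilon^k$ of Lemma~\ref{lem:limit}. So $p=k$.

\emph{The error.} We have $r_{j'}\sim-\varepsilon^k$, $v_{j'}\sim\varepsilon^k$ and $a\to1$. Thus \eqref{eq:identity} gives $\Delta\sim(k-1)\varepsilon^{2k}$, while $\rho\sim36\varepsilon^{2k}$. For fixed $Q$ and large $k$ we have $(k-1)/36>8\sqrt k\,Q$, and then \eqref{eq:LW} fails for all small $\varepsilon$.
\end{proof}

\section{Conclusion}

For a negative simple ground-state energy and a start in $D^\pm$, the quadratic error of compressed CDFCI follows from the residual identity \eqref{eq:identity} and the angle bound \eqref{eq:angle}. Decay of the ground state affects only the coefficient of $\rho$. Without decay this coefficient is $O(k)$, and Proposition~\ref{prop:example} shows that this order is attained. With envelope decay of $c$ it is also at most logarithmic in $1/\tau$. With envelope decay of the discarded part it is $O(\min\{k,Q^2\})$, which contains the estimate of Li and Wu.

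\end{document}
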